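# Thompson Sampling Attains the Minimax Regret Exponent for Black-Box Control over Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law is to be learned for an unknown nonlinear plant from one scalar cost per experiment. The candidates form the unit ball of an infinite-dimensional reproducing kernel Hilbert space (RKHS). We determine how fast this can be done when the input carries Gaussian noise. The dynamics and the cost are arbitrary measurable maps, subject only to a second-moment bound on the cost. For every prior, unmodified Thompson sampling (TS) has Bayesian regret at most $T^{\rho+o(1)}$ against the globally optimal law in the ball, where $\rho<1$ depends only on the kernel. TS with a suitably randomized prior satisfies the same bound on every plant. For Matérn laws of smoothness $\nu$ in $n$ measured variables,
$$\rho=\max\Big\{\frac{2\nu+5n}{4\nu+6n},\ \frac{\nu+n}{2\nu+n}\Big\},$$
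and we prove that no algorithm has a smaller exponent. The same exponent governs average-cost control of uniformly mixing plants along a single trajectory.

**Index Terms.** Learning-based control, Thompson sampling, minimax regret, reproducing kernel Hilbert space.

## I. Introduction

Controllers for robots and industrial processes are often tuned by experiment. A law is run for a while, a performance index is recorded, and another law is tried. This procedure needs no model of the plant. Its theory, however, usually starts from an assumption about the map from laws to costs, and that map is the unknown object.

Existing guarantees fall into three groups.

- Model-based methods learn from observed transitions. They cover linear systems [2], kernelized or Gaussian process dynamics [3], [4], and tabular decision processes [5].
- Cost-only methods mostly concern finitely many parameters. Bayesian optimization assumes that the objective lies in a given RKHS or is a Gaussian process [6], [7]. Zhuo, Gupta and Nagarajan [8] treat finite Markov decision processes with only the total reward observed, and show that exponential dependence on the horizon is necessary.
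- Functional Bayesian optimization searches a function space under a Gaussian process model of the objective [9], [10]. The analysis in [10] requires a finite effective dimension.

Zheng, Shi, Shi and Wang [1] proposed running TS on a function space of control laws, with no structural model of the plant. They search a convex hull of finitely many basis functions and assume a Lipschitz cost functional. Their per-segment regret bound contains a constant that does not vanish. This leaves open whether the best law in an infinite-dimensional class can be learned at a polynomial rate, what the optimal rate is, and whether TS attains it.

This work answers these questions for plants with Gaussian input noise. There are two obstacles. First, rates for Lipschitz objectives are governed by covering numbers [11]. For a Sobolev ball these are exponential in a power of $1/\varepsilon$, so Lipschitz continuity gives no polynomial rate. Second, even for a linear objective, the usual analysis of TS [12], [13] multiplies a dimension by an entropy. That product is polynomially too large here.

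The contributions are as follows.

1. The cost functionals of all plants have a common linear parameterization. Its approximation exponent is arbitrarily close to that of the controller kernel (Theorem 1).
2. Exact TS satisfies a chained information bound in which each level of description of the plant is charged its own dimension (Theorem 2). This gives the regret exponent $\rho$ for every prior (Theorem 3).
3. The exponent is optimal for all Matérn kernels and for all sufficiently smooth kernels (Theorem 4).
4. The same exponent holds without resets (Theorem 5). Recording inputs and outputs lowers it to $1/2$ for bounded costs (Proposition 1), so the polynomial loss from using costs alone is identified.

Several ideas are borrowed. Theorem 1 is related to width estimates for holomorphic maps [14]. Sampling from a convex hull is Maurey's method [15], and its use at several scales comes from entropy estimates for convex hulls [16]. The closest precursor of Theorem 2 is [17], which chains over quantizations of the optimal action for a two-step variant of TS. Our chain runs over conditional means of the model, and its dimension decreases from level to level. The passage from Bayesian to worst-case regret follows [18]. No result of [1] is used in the proofs.

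Section II states the problem and Section III collects tools. Section IV proves the main results. Section V gives extensions, Section VI gives examples, and Section VII concludes.

**Notation.** For a signed measure, $\|\mu\|$ is its total variation norm, equal to one for probability measures. Mutual information is $I(\cdot\,;\cdot)$. For an orthogonal projection $P$, we write $P^\perp=\mathrm{Id}-P$. The number of values of a map $S$ is $|S|$. Positive constants $c,C$ may change between lines. They never depend on $T$, $\varepsilon$, the plant or the prior.

## II. Problem Formulation

An experiment, or segment, consists of $K$ steps of
$$x(k+1)=f(x(k),u(k),v(k)),\qquad y(k)=o(x(k)),\qquad u(k)=g(y(k))+\sigma\xi(k).\tag{1}$$
The state lies in an arbitrary standard Borel space. The output lies in a compact set $\mathcal Y\subset\mathbb R^n$, the input lies in $\mathbb R^m$, and $\sigma>0$. The initial state, the i.i.d. disturbances $v(k)$ and the standard Gaussian vectors $\xi(k)$ are independent. The segment produces a cost
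$$Y=\varphi(x(0),u(0),\dots,u(K-1),x(K)).$$

A *plant* $\omega$ consists of the state space, the measurable maps $f,o,\varphi$, and the distributions of $x(0)$ and $v(k)$. All of these are unknown. We write $J_\omega(g)=\mathbb E_gY$.

Let $\kappa$ be a kernel on $\mathcal Y$ with RKHS $\mathcal H$, and put $\kappa_y=\kappa(y,\cdot)$. The admissible laws are
$$\mathcal G=\Big\{g\in\mathcal H^m:\ \sum_{i=1}^m\|g_i\|_{\mathcal H}^2\le1\Big\}.$$

**Assumption 1.** The kernel is nonzero, $\kappa(y,y)\le1$, and $y\mapsto\kappa_y\in\mathcal H$ is Hölder continuous.

**Assumption 2.** $\mathbb E_gY^2\le1$ for all $g\in\mathcal G$.

**Remark 1.** The bounds equal to one are normalizations. After rescaling, Assumption 2 covers quadratic costs when $f$ has linear growth and $x(0),v(k)$ have bounded fourth moments. Stability is not required. The term $\sigma\xi$ may be a matched disturbance or a dither added by the designer. A baseline controller, measurement noise and sensor saturation can be included in the plant.

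In segment $t$, the learner chooses $g_t\in\mathcal G$ and observes the cost $Y_t$ of a fresh run. The regret and the minimax regret are
$$R_T(\omega)=\mathbb E\sum_{t=1}^T\Big[J_\omega(g_t)-\min_{g\in\mathcal G}J_\omega(g)\Big],\qquad R_T^*=\inf_{\text{learners}}\ \sup_\omega R_T(\omega).$$
The supremum is over all plants satisfying Assumption 2. Assumption 1 is in force throughout. We ask three questions.

1. What structure do the functionals $J_\omega$ share?
2. How does $R_T^*$ grow?
3. Does TS achieve this growth?

## III. Preliminaries

### A. Approximation Dimension

**Definition 1.** For a subset $W$ of a Hilbert space, $D(W,\varepsilon)$ is the least dimension of a subspace within distance $\varepsilon$ of every point of $W$. The least size of an $\varepsilon$-net of $W$ is $\mathcal N(W,\varepsilon)$. The *index* of the kernel is
$$q_\kappa=\limsup_{\varepsilon\to0}\frac{\log D(\{\kappa_y:y\in\mathcal Y\},\varepsilon)}{\log(1/\varepsilon)}.$$

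By Assumption 1, the set $\{\kappa_y\}$ has polynomial covering numbers, so $q_\kappa<\infty$. Also, $\mathcal G$ is compact in the supremum norm by the Arzelà–Ascoli theorem. Our regret exponent is $\rho(q_\kappa)$, where
$$\rho(q)=\max\Big\{\frac{2+5q}{4+6q},\ \frac{1+q}{2+q}\Big\}=\frac{1+\gamma}{2+\gamma},\qquad \gamma=\max\Big\{\frac{4q}{2+q},\ q\Big\}.\tag{2}$$
The function $\rho$ is continuous and increasing. Its first branch is active when $q\le2$.

For the Matérn kernel of smoothness $\nu>0$ on $[0,1]^n$, the space $\mathcal H$ is the Sobolev space $H^s$ with $s=\nu+n/2$, up to equivalence of norms [19]. Divide the cube into $N$ congruent cubes $Q_i$ and set $d=\lceil s\rceil$. Let $\lambda$ be a signed measure on $Q_i$ that annihilates polynomials of degree less than $d$. The Bramble–Hilbert lemma [20], Sobolev embedding and scaling give
$$|\lambda(g)|\le C\|\lambda\|N^{-\nu/n}|g|_{H^s(Q_i)},\qquad \sum_i|g|_{H^s(Q_i)}^2\le C\|g\|_{\mathcal H}^2,\tag{3}$$
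where $|\cdot|_{H^s}$ is the top-order seminorm. Applying (3) to the error of polynomial interpolation on each cube shows that $q_\kappa\le n/\nu$.

### B. Two Inequalities

Both inequalities are of a standard type. The first is a regularized form of the linear information ratio bound of [12].

**Lemma 1.** Let $\Delta,\Phi$ be bounded random vectors in a separable Hilbert space, with $\|\Phi\|\le1$. Let $\Phi'$ have the distribution of $\Phi$ and be independent of $\Delta$. If $P$ is an orthogonal projection of rank at most $N$, where $N\ge1$, then
$$\mathbb E|\langle\Delta,\Phi\rangle|\le\sqrt{2N\,\mathbb E\langle\Delta,\Phi'\rangle^2}+\sqrt{2\,\mathbb E\|P^\perp\Delta\|^2}.$$

*Proof.* Let $\Sigma=\mathbb E\,\Delta\otimes\Delta$ and take $\lambda>\mathbb E\|P^\perp\Delta\|^2/N$. The eigenvalues of $\Sigma$ beyond the largest $\operatorname{rank}P$ sum to at most $\operatorname{tr}(P^\perp\Sigma)\le N\lambda$. Hence
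$$\mathbb E\langle\Delta,(\Sigma+\lambda)^{-1}\Delta\rangle=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le2N.$$
Moreover, $\mathbb E\langle\Phi,(\Sigma+\lambda)\Phi\rangle\le\mathbb E\langle\Delta,\Phi'\rangle^2+\lambda$. Apply Cauchy–Schwarz and let $\lambda$ decrease to its lower limit. ∎

**Lemma 2.** If two distributions $\mu,\mu'$ on $\mathbb R$ have second moments at most one, their means differ by at most $2\sqrt{D_{\rm KL}(\mu\|\mu')}$.

*Proof.* Let $p,p'$ be densities with respect to a common measure. The squared difference of the means is at most
$$\int y^2(\sqrt p+\sqrt{p'})^2\cdot\int(\sqrt p-\sqrt{p'})^2.$$
The first factor is at most $4$. The second is at most $D_{\rm KL}(\mu\|\mu')$. ∎

## IV. Main Results

We first parameterize the cost functionals and state the algorithm. We then bound its regret through the information it acquires, and finally prove lower bounds.

### A. Parameterization of Cost Functionals

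Put $Z=\mathcal Y\times\{1,\dots,m\}$. For $z=(y,i)$ write $g(z)=g_i(y)=\langle g,\kappa_z\rangle$, where $\kappa_z\in\mathcal H^m$ has $\kappa_y$ in coordinate $i$ and zero elsewhere.

**Definition 2.** A functional $J$ on $\mathcal G$ is *$r$-regular* if, for each $g^0\in\mathcal G$, there are signed measures $\mu_p$ on $Z^p$ with $\|\mu_p\|\le r^{-p}$ such that
$$J(g^0+h)=\sum_{p\ge0}\int h(z_1)\cdots h(z_p)\,d\mu_p\tag{4}$$
whenever $g^0+h\in\mathcal G$ and $\|h\|_\infty<r$. The term $p=0$ is the number $J(g^0)$.

In particular,
$$|J(g^0+h)-J(g^0)|\le2\|h\|_\infty/r\quad\text{if }\|h\|_\infty\le r/2,\tag{5}$$
so $J$ attains its minimum on $\mathcal G$.

**Lemma 3.** Under Assumption 2, $J_\omega$ is $r$-regular with $r=\min\{1,\sigma/(mK)\}$.

*Proof.* Let $a_{ki}=h_i(y(k))/\sigma$. The trajectory distribution under $g^0+h$ has density
$$\prod_{k,i}\exp\big(a_{ki}\xi_i(k)-a_{ki}^2/2\big)=\sum_{\beta\in\mathbb N_0^{mK}}a^\beta\,\frac{\mathrm{He}_\beta(\xi)}{\beta!}\tag{6}$$
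with respect to that under $g^0$. Here $\mathrm{He}_\beta$ are the Hermite polynomials, which satisfy $\mathbb E\,\mathrm{He}_\beta(\xi)^2=\beta!$.

Let $z^\beta$ be the tuple that lists each $(y(k),i)$ exactly $\beta_{ki}$ times. Define
$$\mu_p(A)=\sigma^{-p}\sum_{|\beta|=p}\mathbb E_{g^0}\Big[Y\,\frac{\mathrm{He}_\beta(\xi)}{\beta!}\,\mathbf 1\{z^\beta\in A\}\Big].$$
By Cauchy–Schwarz, each expectation defines a measure of norm at most one. There are at most $(mK)^p$ of them, so $\|\mu_p\|\le r^{-p}$. The same estimate justifies multiplying (6) by $Y$ and integrating term by term when $\|h\|_\infty<r$. ∎

**Theorem 1.** Fix $r\in(0,1]$ and $q>q_\kappa$. There are a separable Hilbert space, a compact subset $W$ of its unit ball, a Borel map $\Phi$ from $\mathcal G$ into that ball, and a constant $L$ with the following properties.

(i) Every $r$-regular functional equals $L\langle\theta,\Phi(\cdot)\rangle$ for some $\theta\in\Theta:=\overline{\operatorname{conv}}\,W$.

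(ii) For $0<\varepsilon\le1$,
$$D(W,\varepsilon)\le C\varepsilon^{-q},\qquad \log\mathcal N(W,\varepsilon)\le C\log^2(2/\varepsilon).$$

*Proof.* **Step 1: Constants.** Choose $q_0\in(q_\kappa,q)$ and $\alpha\in(0,1)$ with $(q_0+\alpha)/(1-\alpha/2)\le q$. Choose $A\ge1$ such that $D(\{\kappa_z\},\varepsilon)\le A\varepsilon^{-q_0}$ for all $\varepsilon>0$. Set $A_1=A(8/r)^{q_0}$ and choose an integer $j_0\ge1$ with
$$A_1\sum_{j\ge j_0}2^{-\alpha j}\le\tfrac12.\tag{7}$$
Let $\delta=r2^{-j_0}/6$. Take a finite-rank orthogonal projection $P$ on $\mathcal H^m$ with $\|P^\perp\kappa_z\|\le\delta$ for all $z$. Define
$$B=\delta P+P^\perp,\qquad \psi_z=(4/r)B\kappa_z.$$
Then $\|B\|\le1$ and $\|\psi_z\|\le4\sqrt2\,\delta/r\le2^{-j_0}$.

**Step 2: Representation.** Let $g^1,\dots,g^M\in\mathcal G$ be a $\delta$-net of the unit ball of the range of $P$, chosen inside that ball. For $g\in\mathcal G$, let $i=i(g)$ be the first index with $\|Pg-g^i\|\le\delta$. Put
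$$a(g)=\tfrac12B^{-1}(g-g^i)=\tfrac12\big[\delta^{-1}(Pg-g^i)+P^\perp g\big].$$
Then $\|a(g)\|^2\le1/2$ and
$$(g-g^i)(z)=\tfrac r2\langle a(g),\psi_z\rangle.\tag{8}$$
In particular, $\|g-g^i\|_\infty<r$.

Work in $\mathbb R^M\otimes\bigoplus_{p\ge0}(\mathcal H^m)^{\otimes p}$ and set
$$\Phi(g)=2^{-1/2}\,e_{i(g)}\otimes\bigoplus_{p\ge0}a(g)^{\otimes p}.$$
This vector has norm at most one. Let $W$ be the closure of the set of all $\pm e_i\otimes\psi_{z_1}\otimes\cdots\otimes\psi_{z_p}$ with $p\ge0$.

Let $\mu_p^i$ be the measures in (4) at the center $g^i$, and define
$$\theta=\frac1{2M}\sum_{i=1}^M\sum_{p\ge0}\Big(\frac r2\Big)^p\int e_i\otimes\psi_{z_1}\otimes\cdots\otimes\psi_{z_p}\,d\mu_p^i.$$
The weights have total variation at most one, so $\theta\in\Theta$. Equations (4) and (8) give (i) with $L=2\sqrt2M$.

**Step 3: Dimension.** For each $j>j_0$, there is a subspace $U_j$ of dimension at most $A(4/r)^{q_0}2^{jq_0}$ within distance $2^{-j}$ of every $\psi_z$. Put $V_{j_0}=\{0\}$, $V_j=U_{j_0+1}+\dots+U_j$, and $E_j=V_{j+1}\ominus V_j$. Then $\dim E_j\le A_12^{jq_0}$. Each $\psi_z$ lies in $\bigoplus_{j\ge j_0}E_j$, and its component in $E_j$ has norm at most $2^{-j}$.

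For a tuple $\mathbf j=(j_1,\dots,j_p)$ with entries at least $j_0$, let $|\mathbf j|$ be its sum. The blocks $E_{j_1}\otimes\cdots\otimes E_{j_p}$ are mutually orthogonal. Such a block has dimension at most $A_1^p2^{q_0|\mathbf j|}$. The component of $\psi_{z_1}\otimes\cdots\otimes\psi_{z_p}$ in it has norm at most $2^{-|\mathbf j|}$. By (7),
$$\sum_{p\ge0}\sum_{\mathbf j}A_1^p2^{-\alpha|\mathbf j|}\le2.$$

Retain the blocks with $|\mathbf j|\le\ell$, for every $e_i$. Their total dimension is at most $2M\,2^{(q_0+\alpha)\ell}$. The squared distance from any point of $W$ to their span is at most $2\cdot2^{-(2-\alpha)\ell}$. Choosing the real number $\ell$ to make this equal to $\varepsilon^2$ gives $D(W,\varepsilon)\le C\varepsilon^{-q}$.

**Step 4: Covering.** Tensors of degree greater than $p_0=\lceil\log_2(2/\varepsilon)\rceil$ are within $\varepsilon$ of zero. In the remaining tensors, replace each factor by a point of an $(\varepsilon/p_0)$-net of $\{\psi_z\}$. This moves the tensor by at most $\varepsilon$. The net has size polynomial in $p_0/\varepsilon$, which gives the second bound in (ii) and the compactness of $W$. ∎

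### B. TS-Based Learning Algorithm

A prior is a distribution on a standard Borel family of plants, with the distribution of the data depending measurably on $(\omega,g)$. Fix a measurable *target* $g^\circ(\omega)\in\mathcal G$. Unless stated otherwise, it is a minimizer of $J_\omega$. Let $\mathcal D_t$ denote the data available before segment $t$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Draw $\omega_t$ from the posterior given $\mathcal D_t$.
2. Apply $g_t=g^\circ(\omega_t)$ for one segment.
3. Add $(g_t,Y_t)$ to the data.

Theorem 1 is used only in the analysis. The map $\theta\mapsto L\langle\theta,\Phi(\cdot)\rangle$ is continuous on the compact set $\Theta$, so it has a Borel right inverse on its image. We may therefore regard $\theta$ as a measurable function of $\omega$.

It will be useful to allow slightly biased observations. The analysis needs only
$$\big|\mathbb E[Y_t\mid\omega,\mathcal D_t,g_t]-J_\omega(g_t)\big|\le\frac2{\sqrt T},\qquad \mathbb E[Y_t^2\mid\omega,\mathcal D_t,g_t]\le1.\tag{9}$$

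### C. Analysis of the Learning Process

**Definition 3.** A *chain of accuracy $\varepsilon$* consists of finite-valued Borel maps $S_0,\dots,S_\Lambda$ on $\Theta$, orthogonal projections $P_\ell$, and numbers $N_\ell\ge\max\{1,\operatorname{rank}P_\ell\}$ such that:

- $S_0$ is constant and $S_\ell$ determines $S_{\ell-1}$;
- $P_\Lambda=0$;
- for some functions $\hat\theta_\ell$, we have $\|P_\ell^\perp(\theta-\hat\theta_\ell(S_\ell(\theta)))\|\le\varepsilon$ for all $\ell$ and all $\theta\in\Theta$.

Thus $S_\ell$ determines $\theta$ to accuracy $\varepsilon$, except in at most $N_\ell$ directions.

**Theorem 2.** Under (9), for every prior, target and chain of accuracy $\varepsilon$, Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\big[J_\omega(g_t)-J_\omega(g^\circ(\omega))\big]\le\sum_{\ell=1}^\Lambda\sqrt{8N_{\ell-1}T}\,\Big(\sqrt{\log|S_\ell|}+2\Big)+(2\Lambda+1)L\varepsilon T.$$

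*Proof.* **Step 1: Decomposition.** Fix $t$ and let $\mathbb E_t$ denote expectation given $\mathcal D_t$. Put
$$\Phi^\circ=\Phi(g^\circ(\omega)),\qquad \theta_\ell=\mathbb E_t[\theta\mid S_\ell],\qquad \Delta_\ell=\theta_\ell-\theta_{\ell-1}.$$
Given $\mathcal D_t$, the vector $\Phi(g_t)$ is independent of $\omega$ and is distributed as $\Phi^\circ$. The expected loss in segment $t$ therefore equals $L\,\mathbb E_t\langle\theta_0-\theta,\Phi^\circ\rangle$. A conditional mean minimizes squared error, so $\mathbb E_t\|\theta-\theta_\Lambda\|^2\le\varepsilon^2$. Hence the loss is at most
$$L\sum_{\ell=1}^\Lambda\mathbb E_t|\langle\Delta_\ell,\Phi^\circ\rangle|+L\varepsilon.\tag{10}$$

**Step 2: Dimension of an increment.** Let $X=P_{\ell-1}^\perp(\theta-\hat\theta_{\ell-1}(S_{\ell-1}))$. Since $S_\ell$ determines $S_{\ell-1}$,
$$P_{\ell-1}^\perp\Delta_\ell=\mathbb E_t[X\mid S_\ell]-\mathbb E_t[X\mid S_{\ell-1}].$$
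Orthogonality of martingale increments gives
$$\mathbb E_t\|P_{\ell-1}^\perp\Delta_\ell\|^2\le\mathbb E_t\|X\|^2\le\varepsilon^2.\tag{11}$$
Set $V_{t,\ell}=\mathbb E_t\langle\Delta_\ell,\Phi(g_t)\rangle^2$. By Lemma 1,
$$\mathbb E_t|\langle\Delta_\ell,\Phi^\circ\rangle|\le\sqrt{2N_{\ell-1}V_{t,\ell}}+\sqrt2\,\varepsilon.\tag{12}$$

**Step 3: Information in an increment.** Orthogonality also gives $V_{t,\ell}\le\mathbb E_t\langle\theta_\ell-\theta_0,\Phi(g_t)\rangle^2$. By (9) and the conditional independence of $g_t$ and $\omega$, the difference
$$\mathbb E_t[Y_t\mid S_\ell,g_t]-\mathbb E_t[Y_t\mid g_t]$$
is within $4/\sqrt T$ of $L\langle\theta_\ell-\theta_0,\Phi(g_t)\rangle$. Apply Lemma 2 to these two conditional distributions of $Y_t$ and average. This yields
$$L\sqrt{\mathbb EV_{t,\ell}}\le2\sqrt{I(S_\ell;Y_t\mid\mathcal D_t,g_t)}+4/\sqrt T.\tag{13}$$
By the chain rule, the information terms sum over $t$ to at most $\log|S_\ell|$. Substitute (12) into (10), take expectations, and use (13). Cauchy–Schwarz over $t$ completes the proof. ∎

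The next lemma constructs a chain whose dimensions decrease as its entropies increase.

**Lemma 4.** Let $q$ be as in Theorem 1 and $\gamma$ as in (2). For each $\varepsilon\in(0,1]$ there is a chain of accuracy $4\varepsilon$ with
$$\Lambda\le C\log(2/\varepsilon),\qquad N_\ell\le C\varepsilon^{-q},\qquad N_{\ell-1}(1+\log|S_\ell|)\le C\varepsilon^{-\gamma}\log^2(2/\varepsilon).$$

*Proof.* Let $j_*$ be the largest integer with $2^{j_*}\le\varepsilon^{-2q/(2+q)}$. For $0\le j\le j_*$ we have $\varepsilon2^{j/2}\le1$. Theorem 1 gives projections $\Pi_j$ with
$$\sup_{w\in W}\|\Pi_j^\perp w\|\le\varepsilon2^{j/2},\qquad \operatorname{rank}\Pi_j\le n_j:=C(\varepsilon2^{j/2})^{-q},$$
where we take $C\ge1$.

Given $\theta\in\Theta$, choose a convex combination $\theta'$ of points of $W$ with $\|\theta-\theta'\|\le\varepsilon$. Draw $2^j$ independent points according to its weights, and let $\bar w$ be their average. Then
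$$\mathbb E\|\Pi_j^\perp(\theta'-\bar w)\|^2\le2^{-j}(\varepsilon2^{j/2})^2=\varepsilon^2.$$
Fix a draw with error at most $\varepsilon$ and move its points to a minimal $\varepsilon$-net of $W$. This gives a vector $b_j(\theta)$ with
$$\|\Pi_j^\perp(\theta-b_j(\theta))\|\le3\varepsilon,\qquad \log|b_j|\le C2^j\log^2(2/\varepsilon).$$
Selecting the first admissible vector in the finite list of candidates makes $b_j$ Borel. Similarly, let $b_*(\theta)$ approximate $\Pi_{j_*}\theta$ within $\varepsilon$, with $\log|b_*|\le n_{j_*}\log(3/\varepsilon)$.

Define the chain as follows, for $0\le j\le j_*$.

| Level | $S_\ell$ | $P_\ell$ | $\hat\theta_\ell$ |
|---|---|---|---|
| $0$ | constant | $\Pi_0$ | $0$ |
| $j+1$ | $(b_0,\dots,b_j)$ | $\Pi_j$ | $b_j$ |
| $j_*+2$ | $(b_0,\dots,b_{j_*},b_*)$ | $0$ | $b_*+\Pi_{j_*}^\perp b_{j_*}$ |

Its accuracy is at most $4\varepsilon$. Up to a factor $C\log^2(2/\varepsilon)$, each product $N_{\ell-1}(1+\log|S_\ell|)$ is at most $\max_j n_j2^j+n_{j_*}^2$. The sequence $n_j2^j$ is geometric, so its maximum occurs at an endpoint. Finally, $n_0=C\varepsilon^{-q}$, while $n_{j_*}$ and $2^{j_*}$ are both $O(\varepsilon^{-2q/(2+q)})$. ∎

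### D. Analysis of Control Regret

**Theorem 3.** For every $\eta>0$ there is $C=C(\kappa,m,K,\sigma,\eta)$ with the following properties.

(a) For every prior on plants satisfying Assumption 2 and every $T$, Algorithm 1 has
$$\mathbb E\,R_T(\omega)\le CT^{\rho(q_\kappa)+\eta}.$$

(b) For every $T$,
$$R_T^*\le CT^{\rho(q_\kappa)+\eta}.$$
This bound is achieved by drawing a prior at random from a finite list and running Algorithm 1 with quantized laws and costs.

*Proof.* (a) Choose $q>q_\kappa$ with $\rho(q)<\rho(q_\kappa)+\eta$. Lemmas 3 and 4 and Theorems 1 and 2 bound the regret by
$$C\log^2(2/\varepsilon)\big(\sqrt{T\varepsilon^{-\gamma}}+\varepsilon T\big).\tag{14}$$
With $\varepsilon=T^{-1/(2+\gamma)}$, this is at most $CT^{\rho(q)}\log^2(2T)$.

(b) Restrict the laws to a finite $r/(2T)$-net $\mathcal G_T\subset\mathcal G$ in the supremum norm. Let the target minimize over $\mathcal G_T$. By (5), this adds at most one to the regret.

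Clip each cost to $[-\sqrt T,\sqrt T]$ and round it toward zero to a multiple of $1/\sqrt T$. Each operation changes the mean by at most $1/\sqrt T$ and does not increase the second moment. Thus (9) holds.

There are now finitely many deterministic $T$-segment strategies. Each plant defines a bounded vector $\mathbf R(\omega)$ listing their regrets. For each finitely supported prior $\pi$, Algorithm 1 defines a probability vector $\mathbf p_\pi$ over these strategies, with arbitrary choices on histories of probability zero. By (14),
$$\Big\langle\mathbf p_\pi,\sum_\omega\pi(\omega)\mathbf R(\omega)\Big\rangle\le CT^{\rho(q_\kappa)+\eta}\qquad\text{for every }\pi.$$
Apply the minimax theorem to the closed convex hulls of $\{\mathbf p_\pi\}$ and $\{\mathbf R(\omega)\}$, which are compact subsets of a Euclidean space. It gives one vector in the first hull that satisfies this bound against every plant. Approximating that vector by a finite convex combination of the $\mathbf p_\pi$ adds at most one. ∎

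**Remark 2.** A one-level chain pairs the largest dimension in Lemma 4 with the largest entropy. It replaces $\gamma$ by $q+2q/(2+q)$, which is strictly larger for every $q>0$. At $q=2$ it gives the exponent $4/5$ instead of $3/4$.

**Theorem 4.** The following bounds hold for all $m,K\ge1$ and $\sigma>0$, even if only plants with $Y\in\{0,1\}$ are allowed.

(a) For every kernel,
$$\limsup_{T\to\infty}\frac{\log R_T^*}{\log T}\ge\frac{2+5q_\kappa}{4+6q_\kappa}.$$

(b) For the Matérn kernel on $[0,1]^n$ and all large $T$,
$$R_T^*\ge c\,T^{\rho(n/\nu)}/\sqrt{\log T}.$$

*Proof.* Step 1 embeds a linear bandit. Step 2 gives two standard testing bounds (see [21]), and Steps 3 and 4 construct the sets to which they apply.

**Step 1: Reduction.** Let $\Theta_0=\operatorname{conv}\{\pm\kappa_y\}$ and $\Gamma=2+2\sigma\sqrt{\log T}$, with $T\ge2$. Write $\vartheta\in\Theta_0$ as $\mathbb E[\varsigma\kappa_y]$ for a random pair $(y,\varsigma)\in\mathcal Y\times\{\pm1\}$. Take a plant with constant state $(y,\varsigma,\zeta)$ and output $y$, where $\zeta$ is independent and uniform on $[0,1]$. Its cost is
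$$Y=\mathbf 1\Big\{\zeta\le\tfrac12-\tfrac12\varsigma\,\operatorname{clip}_{[-1,1]}(u_1(0)/\Gamma)\Big\}.\tag{15}$$
A standard normal variable satisfies $\mathbb E(|\xi|-a)_+\le e^{-a^2/2}$ for $a\ge0$. Taking $a=2\sqrt{\log T}$ gives
$$\big|J(g)-\tfrac12+\langle\theta,g_1\rangle\big|\le\tfrac12T^{-2},\qquad\theta=\vartheta/(2\Gamma).$$

Consider the Bernoulli bandit with means $\frac12-\langle\theta,g\rangle$ on the unit ball of $\mathcal H$. The two interactions can be coupled to agree with probability at least $1-1/(2T)$, and their regrets differ by at most one. It suffices to treat this bandit, with parameter set $\Theta_0/(2\Gamma)$. Its means lie in $[1/4,3/4]$. On this interval, the Bernoulli divergence is at most six times the squared difference of the means.

**Step 2: Two testing bounds.** We claim that every learner has regret at least $\varepsilon T/2$ for some parameter in each of the following cases.

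(A) The parameter set contains a centered $N$-dimensional ball of radius $\varepsilon$, and $48\varepsilon^2T\le N^2$.

(B) It contains $\theta_1,\dots,\theta_N$ with $\|\theta_i\|\ge\varepsilon$ and $\sum_i\langle\theta_i,g\rangle^2\le b^2\varepsilon^2\|g\|^2$ for all $g$, and $N\ge\max\{16b^2,\,192b^4\varepsilon^2T\}$.

We average over parameters, so the learner may be assumed deterministic.

For (A), let $\theta=\varepsilon N^{-1/2}\sum_i\varsigma_ie_i$, with independent uniform signs and orthonormal vectors $e_i$ spanning the ball. Comparison with the parameter whose $i$th coordinate is zero gives
$$I(\varsigma_i;\mathcal D_t)\le I(\varsigma_i;\mathcal D_t\mid\varsigma_{-i})\le\frac{6\varepsilon^2}N\sum_{t'\le T}\mathbb E\langle e_i,g_{t'}\rangle^2.$$
Pinsker's inequality gives $\mathbb E(\mathbb E[\varsigma_i\mid\mathcal D_t])^2\le2I(\varsigma_i;\mathcal D_t)$. Summing over $i$,
$$\mathbb E\|\mathbb E[\theta\mid\mathcal D_t]\|^2\le12\varepsilon^4T/N^2\le\varepsilon^2/4.$$
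Hence $\mathbb E\langle\theta,g_t\rangle\le\varepsilon/2$, while the optimal value is $\varepsilon$.

For (B), set $X_i=T^{-1}\sum_t\langle\theta_i,g_t\rangle\in[-b\varepsilon,b\varepsilon]$. Under the parameter zero, the average over $i$ of $\mathbb E_0X_i$ is at most $b\varepsilon/\sqrt N$. The average of the divergences $D_{\rm KL}(\mathbb P_0\|\mathbb P_{\theta_i})$ is at most $6b^2\varepsilon^2T/N$. By Pinsker's inequality,
$$\frac1N\sum_i\mathbb E_{\theta_i}X_i\le\frac{b\varepsilon}{\sqrt N}+2b^2\varepsilon^2\sqrt{\frac{3T}N}\le\frac\varepsilon2.$$
This proves the claim.

We record a consequence of (A). Suppose $\Theta_0$ contains a centered $N$-dimensional ball of radius $c_0N^{-1/q-1/2}$, where we may assume $c_0\le1/2$. If $T\le N^{3+2/q}\le CT$ and $T$ is large, then
$$R_T^*\ge c\,T^{(2+5q)/(4+6q)}/\Gamma.\tag{16}$$

**Step 3: General kernels.** If $q_\kappa=0$, apply (A) with $N=1$ and $\varepsilon=(48T)^{-1/2}$, which is admissible for large $T$.

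Otherwise fix $0<q<q_\kappa$ and put $\alpha=1/q+1/2$. We show that $\Theta_0$ contains a centered $j$-dimensional ball of radius $j^{-\alpha}$ for infinitely many $j$. Suppose not. Then, for all $j$, every such ball has radius at most $Cj^{-\alpha}$.

Choose $\kappa_{y_1},\dots,\kappa_{y_N}$ successively, each farthest from the span of its predecessors. Let $w_N$ be the largest distance from any $\kappa_y$ to their span. The singular values $s_1\ge\dots\ge s_N$ of the map $a\mapsto\sum_ia_i\kappa_{y_i}$ have product equal to that of the successive distances. This product is at least $w_N^N$.

The map sends the Euclidean ball of radius $N^{-1/2}$ into $\Theta_0$. Therefore $s_j\le C\sqrt N\,j^{-\alpha}$, and
$$w_N\le C\sqrt N\,(N!)^{-\alpha/N}\le C'N^{-1/q}.$$
This contradicts $q<q_\kappa$. Thus (16) holds along a sequence of horizons. Letting $q\uparrow q_\kappa$ proves (a).

**Step 4: Matérn kernels.** Put $q=n/\nu$. Choose distinct, equally spaced collinear points $y_0,\dots,y_d$ in the interior of the unit cube. The measure
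$$2^{-d}\sum_{j=0}^d(-1)^j\binom dj\delta_{y_j}$$
has norm one and annihilates polynomials of degree less than $d$. Let $\vartheta_i\in\Theta_0$ represent its rescaled copy on $Q_i$. We claim that
$$cN^{-1/q}\|a\|_2\le\Big\|\sum_ia_i\vartheta_i\Big\|\le CN^{-1/q}\|a\|_2\qquad(a\in\mathbb R^N).\tag{17}$$

The upper bound follows from (3). For the lower bound, take a smooth function supported in the interior of the unit cube, equal to one at $y_0$ and zero at the other $y_j$. Let $\chi_i$ be its copy on $Q_i$, and put $g=\sum_ia_i\chi_i$. The supports are disjoint, so
$$\|g\|_{L^2}\le CN^{-1/2}\|a\|_2,\qquad \|g\|_{H^d}\le CN^{d/n-1/2}\|a\|_2.$$
Interpolation gives $\|g\|_{\mathcal H}\le CN^{1/q}\|a\|_2$. Since $\langle\sum_ia_i\vartheta_i,g\rangle=2^{-d}\|a\|_2^2$, (17) follows.

Combinations with $\|a\|_2\le N^{-1/2}$ lie in $\Theta_0$. By (17), $\Theta_0$ contains a centered $N$-dimensional ball of radius $cN^{-1/q-1/2}$ whenever $N$ is an $n$th power. Thus (16) holds for all large $T$.

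Next apply (B) to $\theta_i=\vartheta_i/(2\Gamma)$. By (17), we may take $\varepsilon=cN^{-1/q}/\Gamma$ and $b$ constant. Let $N$ be the smallest $n$th power exceeding a sufficiently large constant times $T^{q/(2+q)}$. Then (B) gives $R_T^*\ge cT^{(1+q)/(2+q)}/\Gamma$. The two bounds together prove (b). ∎

**Corollary 1.** For every Matérn kernel on $[0,1]^n$,
$$R_T^*=\begin{cases}T^{\frac{2\nu+5n}{4\nu+6n}+o(1)},&\nu\ge n/2,\\[2pt] T^{\frac{\nu+n}{2\nu+n}+o(1)},&\nu\le n/2.\end{cases}$$
For every kernel with $q_\kappa\le2$, $\limsup_{T}\log R_T^*/\log T=\rho(q_\kappa)$.

*Proof.* Combine Theorems 3 and 4. ∎

The lower bounds were obtained by averaging over finite priors. In these cases, the exponent in Theorem 3(a) is therefore also the best that any learner can guarantee for all priors.

## V. Extensions

### A. Control Along a Single Trajectory

Suppose now that (1) runs for $T$ steps without resets. The learner may change its law in $\mathcal G$ at any time, using only the past stage costs $\varphi(x(k))\in[0,1]$. Input costs can be included by storing the last input in the state. Let $P_g$ be the closed-loop transition kernel. We replace Assumption 2 by a mixing condition with a known integer $\tau$.

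**Assumption 3.** $\|P_g^\tau(x,\cdot)-P_g^\tau(x',\cdot)\|\le1$ for all $g\in\mathcal G$ and all states $x,x'$.

Then $P_g^\tau$ contracts measures of total mass zero by a factor $1/2$, and $P_g$ has a unique invariant distribution $\pi_g$. Set
$$J(g)=\pi_g(\varphi),\qquad \bar R_T=\mathbb E\sum_{k=1}^T\varphi(x(k))-T\min_{g\in\mathcal G}J(g).$$
This regret includes the transients caused by switching.

**Theorem 5.** For every $\eta>0$ and $T\ge2$, there is a learner with
$$\bar R_T\le C(\kappa,m,\sigma,\tau,\eta)\,T^{\rho(q_\kappa)+\eta}$$
on every plant satisfying Assumption 3. If $\tau\ge2$, the lower bounds of Theorem 4 also hold for the minimax value of $\bar R_T$.

*Proof.* **Step 1: Regularity.** Let $r=\min\{1,\sigma/(m(1+2\tau))\}$ and $g=g^0+h$ with $\|h\|_\infty<r$. The one-step form of (6) gives
$$F(x,\cdot):=(P_g-P_{g^0})(x,\cdot)=\sum_{\beta\in\mathbb N_0^m\setminus\{0\}}\big(h(o(x))/\sigma\big)^\beta F_\beta(x,\cdot).$$
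The signed kernels $F_\beta$ do not depend on $h$. They have total mass zero and norm at most one. On measures of mass zero, $U=\sum_{k\ge0}P_{g^0}^k$ has norm at most $2\tau$. Therefore
$$\|FU\|\le2\tau\sum_{p\ge1}(m\|h\|_\infty/\sigma)^p<1.$$

The identity $(\pi_g-\pi_{g^0})(\mathrm{Id}-P_{g^0})=\pi_gF$ gives $\pi_g=\pi_{g^0}+\pi_gFU$. Iteration yields the classical perturbation series [22]
$$J(g)=\sum_{j\ge0}\pi_{g^0}(FU)^j\varphi.$$
Expand each $F$. A term with $j$ factors and total degree $p$ has the form in (4), with a measure of norm at most $\sigma^{-p}(2\tau)^j$. For $p\ge1$ there are at most $\binom{p-1}{j-1}m^p$ such terms. Summing over $j$ gives $\|\mu_p\|\le(m(1+2\tau)/\sigma)^p$. Hence $J$ is $r$-regular, and Theorem 1 and Lemma 4 apply.

**Step 2: TS with few switches.** First consider ideal experiments that return independent Bernoulli variables with mean $J_\omega(g)$. Take $q$ and $\varepsilon$ as in the proof of Theorem 3, and set $\bar n=\lceil\varepsilon^{-1-q}\rceil\le2\varepsilon T$. Epoch $j=0,1,\dots$ has $T_j=2^j$ experiments and proceeds as follows.

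1. Draw a list $g^1,\dots,g^{\bar n}$ independently from the posterior distribution of $g^\circ(\omega)$, given the data $\mathcal D$ retained so far.
2. Select $g_1,\dots,g_{T_j}$ by independent uniform draws of list indices. Execute them grouped by index.
3. Draw $t$ uniformly from $\{1,\dots,T_j\}$. Add to $\mathcal D$ the list and the first $t-1$ experiments in the order of selection.

Fix $t$, and let $\mathcal D_t$ be the data retained with that choice. Define $\Delta_\ell$ and $V_{t,\ell}$ as in Theorem 2. The loss of a fresh posterior sample given $\mathcal D_t$ is bounded by (10). Estimates (11) and (13) still hold, because $g_t$ is independent of $\omega$ given $\mathcal D_t$. Only (12) needs to be replaced.

Given $\mathcal D$, the laws $g^\circ(\omega),g^1,\dots,g^{\bar n}$ are i.i.d. Given also their empirical measure, $g^\circ(\omega)$ is distributed according to that measure. Apply Lemma 1 under this conditioning, and then average. Write $a_\ell=\mathbb E|\langle\Delta_\ell,\Phi^\circ\rangle|$. Since $|\langle\Delta_\ell,\Phi^\circ\rangle|\le2$, we obtain
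$$a_\ell\le\sqrt{2N_{\ell-1}\big(\mathbb EV_{t,\ell}+2a_\ell/\bar n\big)}+C\varepsilon.$$
It follows that
$$a_\ell\le2\sqrt{2N_{\ell-1}\mathbb EV_{t,\ell}}+4N_{\ell-1}/\bar n+C\varepsilon.$$

Here $N_{\ell-1}/\bar n\le C\varepsilon$. Average over $t$ and use (13), the chain rule and Lemma 4. Each experiment of epoch $j+1$ then has expected loss at most
$$C\log^2(2/\varepsilon)\Big(\sqrt{\varepsilon^{-\gamma}/T_j}+\varepsilon\Big).$$
Summing over epochs gives (14) for up to $T$ experiments. There are at most $\bar n(1+\log_2T)$ runs with a constant law. The minimax argument of Theorem 3(b) gives a mixture of these procedures that satisfies both bounds on every plant.

**Step 3: Implementation.** Realize an experiment by applying its law for $K=\tau\lceil2\log_2T\rceil$ steps. Report a Bernoulli variable whose mean is the last stage cost. Given the past, its success probability is within $T^{-2}$ of $J(g)$. The reports can therefore be coupled with the ideal ones, with failure probability at most $1/T$.

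The length of each run is fixed before it starts. Its expected cost differs from its length times $J(g)$ by at most $\sum_k2^{-\lfloor k/\tau\rfloor}\le2\tau$. Consequently,
$$\bar R_T\le CKT^{\rho(q)}\log^2(2T)+2\tau\bar n(1+\log_2T)+1,$$
which proves the upper bound.

For the lower bounds, redraw $(y,\varsigma,\zeta)$ at every step and store the bit (15) in the next state as its stage cost. Then $P_g^2(x,\cdot)$ does not depend on $x$, and each step is one round of the problem in Theorem 4. ∎

### B. Learning from Recorded Trajectories

The lower bounds concern learners that update from costs alone. If the outputs and the noisy inputs are recorded, importance weighting evaluates all laws at once, as in [23]. The following proposition applies this idea to TS.

**Proposition 1.** In the setting of Section II, suppose $|Y|\le1$ and the data include all $y(k)$ and $u(k)$. For every prior, TS then has Bayesian regret at most $C(m,K,\sigma)\sqrt T$.

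*Proof.* Using the trajectory of segment $t$, define
$$\hat J_t(g)=Y_t\prod_{k,i}\exp\frac{(u_i(k)-g_{t,i}(y(k)))^2-(u_i(k)-g_i(y(k)))^2}{2\sigma^2}.$$
Its mean given $\omega,\mathcal D_t,g_t$ is $J_\omega(g)$. Expanding the exponentials in $\langle g,\kappa_z\rangle$ gives
$$\hat J_t(g)=\Big\langle\Xi_t,\bigoplus_{p\ge0}(g/2)^{\otimes p}\Big\rangle,\qquad\|\Xi_t\|\le\exp\sum_{k,i}\frac{3|u_i(k)|+3}{\sigma^2}.$$
The inputs are bounded shifts of Gaussian variables, so $\mathbb E\|\Xi_t\|^2\le C$.

Let $\bar J_t$ be the average of $\hat J_1,\dots,\hat J_t$. Orthogonality of Hilbert-valued martingale increments gives $\mathbb E\sup_{\mathcal G}|\bar J_t-J_\omega|\le C/\sqrt t$. Since $\mathbb E\bar J_t(g_{t+1})=\mathbb E\bar J_t(g^\circ(\omega))$, segment $t+1$ has expected regret at most $2C/\sqrt t$. Summing over $t$ proves the claim. ∎

## VI. Examples

The table lists minimax exponents given by Corollary 1. For the squared exponential kernel, truncating its Taylor features shows that $D(\{\kappa_y\},\varepsilon)$ is polylogarithmic in $1/\varepsilon$, so $q_\kappa=0$.

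| Kernel of the control laws | Outputs $n$ | Exponent |
|---|---|---|
| Squared exponential | any | $1/2$ |
| Matérn, $\nu=3/2$ | $1$ | $2/3$ |
| Matérn, $\nu=5/2$ | $2$ | $15/22$ |
| Matérn, $\nu=n/2$ | any | $3/4$ |
| Matérn, $\nu=1/2$ | $3$ | $7/8$ |

None of these exponents depends on the state dimension, the number of inputs or the segment length.

The two Matérn regimes have different hard plants. For $\nu>n/2$, the cost responds weakly to the law across the whole output space. For $\nu<n/2$, it responds in one small unknown region. In the latter regime the exponent equals that of the classical lower bound for optimizing one Matérn function of $n$ variables [7], although the search here is over an infinite-dimensional set of laws.

## VII. Conclusion

Gaussian input noise makes global optimization over an RKHS ball of feedback laws possible at a polynomial rate, from costs alone and without a structural model of the plant. TS attains the optimal exponent for all Matérn kernels and all kernels of index at most two. A version with few switches does so along a single mixing trajectory.

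Several questions remain. For general kernels of index greater than two, our upper and lower exponents differ. The constants grow very rapidly with $K/\sigma$, and no computational efficiency is claimed. The randomized prior for the worst-case bound is obtained by duality and is not explicit. Finally, Theorem 5 assumes that every candidate law mixes, so it does not address stabilization during learning.
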